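# Learning Plane Graphs of a Given Shape

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object in a segmented image can be represented by a plane graph. Fannes and Ramon showed that such a pattern can be learned from few examples, in time exponential in its size, and suggested that its geometry may decide whether it is learnable. We identify the deciding quantity when examples are tagged with a starting position. Let $P$ be any simply connected shape made of pixels, and let $\omega(P)$ be the least harmonic measure of a boundary edge, seen from the tag. We show that the patterns that segment $P$ into small faces can be learned in time polynomial in $1/\omega(P)$. Conversely, for every shape, statistical query learning has cost $(1/\omega(P))^{\Omega(1)}$. If juntas are hard to learn, the same criterion characterizes polynomial-time PAC learnability. Without tags, learning square patterns is equivalent to learning DNF.

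**Categories and Subject Descriptors:** I.2.6 [**Artificial Intelligence**]: Learning—*Concept Learning*

**Keywords:** PAC Learning, Plane Graphs, Quasihyperbolic Metric, Harmonic Measure

## 1. INTRODUCTION

Segmenting an image produces a plane graph, and an object in the image is a plane subgraph. Whether a known pattern occurs in a plane graph can be tested in polynomial time [7]. Much less is known about inferring an unknown pattern from positive and negative examples.

Fannes and Ramon [9] showed that a pattern on $s$ vertices can be learned from a sample of size linear in $s$. Their learner takes time exponential in $s$, and they proved that finding a consistent pattern is NP-hard. They therefore proposed to *tag* each example with the place where a fixed face and vertex of the pattern should lie. They also suggested that geometric properties, such as convexity, may determine which concepts are learnable.

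Related problems have been studied for structural concepts [13], visual templates [20] and conjunctive queries [21]. The closest positive result is that of Džeroski, Muggleton and Russell [8] on determinate clauses. Applied to plane graphs, their method creates a feature for every short walk from the tag, so it is exponential in the radius of the pattern. For a pattern filling an $m\times m$ square, it takes time $2^{O(m)}$. The closest negative result is Cohen's [5] on the dual DFA problem, where concepts are words and examples are automata. It concerns patterns that are paths.

In this paper we determine the cost of learning for every shape. We fix a union of pixels $P$ that is a topological disc, and consider all patterns that divide $P$ into small faces. The cost is governed by the quasihyperbolic radius $\lambda(P)$, which we call the *depth* of $P$. Informally, it is the number of steps needed to cross $P$ if each step may be half as long as the current distance to the boundary. We prove the following.

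- Tagged patterns of shape $P$ are learnable in time $2^{O(\lambda(P))}$ times a polynomial, also from ambiguous labels (Theorem 4). For a square this is polynomial time.
- For **every** shape, statistical query learning has cost $2^{\Omega(\lambda(P))}$ (Theorem 6). This is unconditional. Under exponential hardness of learning with errors (LWE), nearly the same bound holds for all algorithms (Theorem 8).
- If juntas are hard to learn, a family of shapes is efficiently PAC learnable **if and only if** its depth is logarithmic in its area (Theorem 7). Equivalently, Brownian motion from the tag must exit through each boundary edge with inverse polynomial probability.

For instance, $a\times b$ rectangles with $a\le b$ are easy exactly when $b/a=O(\log b)$, while the magnifications of any fixed shape are easy. Convexity is thus neither necessary nor sufficient.

Section 2 fixes the definitions and Section 3 gives the algorithm. Section 4 shows how overlapping copies of an arbitrary shape can carry out a computation, and Section 5 derives the lower bounds. Section 6 treats examples without tags. Section 7 discusses the scope of the results.

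## 2. PRELIMINARIES

### 2.1 Graph Theory

**Plane graphs.** As in [9], plane graphs are finite, simple and 2-connected. A *face* means a closed bounded face, unless we speak of the outer face. The vertices, edges and faces of a pattern carry labels from a finite alphabet $\Sigma$. Those of an example carry subsets of $\Sigma$, which models ambiguous data. Our lower bounds use no labels.

**Occurrences.** An *occurrence* of a pattern $H$ in an example $G$ is an injective map $\phi$ from the vertices, edges and faces of $H$ to those of $G$ with two properties. It sends the counterclockwise boundary of each face $f$ onto that of $\phi(f)$. The label of each element belongs to the label set of its image. This is face-preserving plane subgraph isomorphism [7, 9], with the orientation preserved.

**Corners.** A *corner* is a pair $(f,v)$ of a face and one of its vertices. Let $v'$ follow $v$ counterclockwise on $f$. The edge of the corner is $vv'$, and we put $\rho(f,v)=(f,v')$. If a face $f'$ lies on the other side of $vv'$, we put $\alpha(f,v)=(f',v')$. If the outer face lies there, $\alpha(f,v)$ is undefined.

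The *moves* $\rho,\rho^{-1},\alpha$ connect all corners, and $\operatorname{dist}(c,c')$ is the least number of moves from $c$ to $c'$. An occurrence commutes with every move defined in $H$, so it is determined by the image of one corner. A graph on $n$ vertices has fewer than $6n$ corners.

**Tags.** A *tag* is a distinguished corner. Except in Section 6, patterns and examples are tagged, and $G$ is a positive example of $H$ if some occurrence sends tag to tag.

### 2.2 Computational Learning Theory

We use the distribution-free PAC model [22] with error $\epsilon$ and confidence parameter $\delta$. Examples have at most $n$ vertices. Hypotheses need not be plane graphs, and running times include their evaluation. In reductions we take $\epsilon=\delta=1/10$ and allow learners to be circuits.

A *statistical query* (SQ) of tolerance $\tau$ returns the probability that a chosen predicate holds for a random labeled example, up to an additive error $\tau$. Efficient SQ learners tolerate random classification noise [14]. We use two known results.

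**Theorem 1** ([22, 14]). *Conjunctions over $N$ Boolean features are PAC learnable in time $\operatorname{poly}(N,1/\epsilon,\log(1/\delta))$. They are also efficiently learnable from $O(N)$ statistical queries of tolerance $\Omega(\epsilon/N)$.*

**Theorem 2** ([4]). *Suppose a class contains $D\ge16$ concepts, any two of which agree with probability exactly $1/2$ under some fixed distribution. An SQ learner with tolerance at least $D^{-1/3}$ needs at least $D^{1/3}/2$ queries to reach error $1/4$.*

### 2.3 Shapes

A *pixel* is a closed unit square of the integer grid.

**Definition 1.** *A* shape *is a finite union $P$ of pixels that is homeomorphic to a closed disc, with one pixel centre $o$ marked. Its number of pixels is $|P|$. Let $d(z)$ be the distance from $z$ to $\partial P$. Let $k_P(z,z')$ be the infimum of $\int ds/d$ over paths from $z$ to $z'$ in the interior of $P$. The* depth *of $P$ is*
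$$\lambda(P)=1+\max\{k_P(o,x): x\text{ is a pixel centre of }P\}.$$
*We write $\omega(P)$ for the minimum, over the unit edges $e$ of $\partial P$, of the probability that Brownian motion from $o$ first meets $\partial P$ in $e$.*

The quasihyperbolic metric $k_P$ satisfies [11]
$$\log\bigl(1+|z-z'|/d(z)\bigr)\le k_P(z,z').\tag{1}$$
Taking for $z$ the centre of a pixel with an edge on $\partial P$ gives $\log|P|=O(\lambda)$. A path through the centres of edge-adjacent pixels has $d\ge1/2$, so $\lambda=O(|P|)$. An $a\times b$ rectangle with $a\le b$ has depth $\Theta(b/a+\log b)$. Lemma 3 below shows that $\lambda=\Theta(\log(1/\omega))$ for all shapes.

**Definition 2.** *A tagged pattern is a* $K$-segmentation *of $P$ if it has a drawing such that:*

- *the union of its faces is $P$, and the tagged face contains $o$;*
- *each face has diameter at most $K$ and at most $K$ vertices;*
- *each pixel meets at most $K$ faces.*

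*The class of these concepts is $\mathcal C_K(P)$.*

Throughout, $K$ is a constant. The drawing only serves to define the class. Examples are arbitrary plane graphs and come without coordinates.

## 3. LEARNING TAGGED PLANE GRAPH CONCEPTS

It is asserted in [9, Theorem 7] that a pattern consistent with a tagged sample can be found in polynomial time. The argument grows a maximal pattern common to the positive examples. However, this pattern need not be unique, because two possible extensions can exclude each other. With occurrences as defined above, the assertion fails unless P = NP.

**Theorem 3.** *Deciding whether some pattern is consistent with a tagged sample is NP-complete.*

**Proof.** A consistent pattern is a subgraph of any positive example, which gives membership in NP. For hardness we adapt the encoding of literals in [9, Theorem 6]. Given a 3-CNF formula on $q$ variables, take a tagged face $f$ with $4q$ sides. Assign every second side to a literal, in the order $x_1,\neg x_1,x_2,\neg x_2,\dots$. Let $G_*$ be obtained by attaching an outside triangle, an *ear*, to each assigned side.

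The positive examples are $G_*$ and, for each $i$, the graph obtained from $G_*$ by identifying the tips of the ears of $x_i$ and $\neg x_i$. For each clause there is a negative example, namely $G_*$ without the ears of its literals.

A pattern that accepts $G_*$ consists of $f$ and a set $S$ of ears. By injectivity, it accepts the other positive examples iff $S$ contains no complementary pair. It rejects the negative examples iff $S$ meets every clause. Such an $S$ exists iff the formula is satisfiable. □

We will use conjunctions as hypotheses. As in [8], their features name corners by routes from the tag. There are too many routes made of single moves. Far from the boundary, however, all positive examples look alike over a long distance, so a route can take a long step chosen among boundedly many.

**Definition 3.** *Put $C=9K^2$ and $M=(1+240KC)^2$. For a corner $c$ of a plane graph and $j\ge0$, the* net *$\mathcal N(c,j)$ is the following list. Scan the corners within distance $2^j$ of $c$, in the order of the first words of moves that lead to them from $c$. Words are ordered by length and then alphabetically. Keep a corner if it has distance more than $2^j/12$ from every corner kept earlier.*

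*An* address *is a sequence of instructions acting on a pair $(c,j)$, initially $(\text{tag},0)$. An instruction applies a move to $c$, changes $j$ by one, or replaces $c$ by the $i$-th element of $\mathcal N(c,j)$ for a specified $i\le M$. The* value *of the address is the final corner. It is undefined if some instruction cannot be carried out.*

There are $M+5$ instructions, and values can be computed in polynomial time by breadth-first search.

**Lemma 1.** *Let $H$ be a $K$-segmentation of $P$. Every corner $c$ of $H$ has an address $a_c$ of length $O_K(\lambda(P))$ such that, for every tagged occurrence $\phi$ of $H$ in any $G$, the value of $a_c$ in $G$ is $\phi(c)$.*

**Proof.** Suppose that $z$ and $z'$ lie in the faces of corners $c'$ and $c''$, and that the segment $zz'$ lies in the interior of $P$. Then
$$\operatorname{dist}(c',c'')\le C(|z-z'|+1).\tag{2}$$
Indeed, the segment meets at most $9(|z-z'|+1)$ pixels, so the faces meeting it have at most $C(|z-z'|+1)$ corners in total. These faces are connected through shared edges.

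Put $\theta=1/(15K)$. Let $x$ be the centre of a pixel whose interior meets the face of $c$. There are points $o=z_0,\dots,z_m=x$ and radii $0<d_i\le d(z_i)$ with $m=O_K(\lambda)$, $d_m\le1$ and
$$|z_{i+1}-z_i|\le\theta d_i/C,\qquad d_i/2\le d_{i+1}\le2d_i.$$
To obtain them, cut a path from $o$ to $x$ of quasihyperbolic length at most $\lambda$ into pieces of small constant length, take $d_i=d(z_i)$, and use (1). Then stay at $x$ and halve the radius $O(\log|P|)$ times.

Let $c_i^*$ be a corner whose face contains $z_i$, with $c_0^*$ the tag. We steer the address through corners $c_i$ of $H$ that satisfy
$$\operatorname{dist}(c_i,c_i^*)\le\theta d_i,$$
starting from $c_0=c_0^*$. Given $c_i$, inequality (2) yields $\operatorname{dist}(c_i,c_{i+1}^*)\le2\theta d_i+C$. If $\theta d_i<8C$, we reach $c_{i+1}=c_{i+1}^*$ with at most $17C$ moves.

Otherwise, choose $j$ so that $r=2^j$ satisfies $3\theta d_i\le r<6\theta d_i$. Then $r\ge24C$, and $c_{i+1}^*$ is within distance $r$ of $c_i$. Hence $\mathcal N(c_i,j)$ has an element $c_{i+1}$ within distance $r/12\le\theta d_{i+1}$ of $c_{i+1}^*$. We must check that this net is preserved by occurrences and has at most $M$ elements.

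A corner within distance $2r$ of $c_i$ is within distance $13\theta d_i$ of $c_i^*$. Its face therefore lies within Euclidean distance $K(13\theta d_i+1)<d_i$ of $z_i$, and does not touch $\partial P$. So every word of at most $2r$ moves is defined at $c_i$. Since $\phi$ is injective and commutes with moves, two such words lead from $c_i$ to the same corner iff they lead from $\phi(c_i)$ to the same corner. These equalities determine the net. Thus $\phi$ maps the list $\mathcal N(c_i,j)$ onto the list $\mathcal N(\phi(c_i),j)$.

Next, choose a point in the face of each element of the net. By (2), these points are more than $r/(12C)-1\ge r/(24C)$ apart. They lie in a disc of radius $d_i\le5Kr$. Comparing areas shows that there are at most $M$ of them.

The values $\lceil\log_2(3\theta d_i)\rceil$ change by at most one from each step to the next. All changes of $j$ together therefore take $O(m+\log|P|)$ instructions. Finally, $\theta d_m<1$ gives $c_m=c_m^*$, and by (2) at most $2C$ further moves lead to $c$. □

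**Theorem 4.** *For all $K$ and $\Lambda$ there is an explicit list of $|\Sigma|\,2^{O_K(\Lambda)}$ Boolean features such that every $K$-segmentation of every shape of depth at most $\Lambda$ is equivalent to a conjunction of them. Hence these concepts are PAC learnable, and SQ learnable, in time*
$$2^{O_K(\Lambda)}\operatorname{poly}\bigl(n,|\Sigma|,1/\epsilon,\log(1/\delta)\bigr).$$
*The learner need not know the shape.*

**Proof.** Consider all addresses whose length exceeds the bound of Lemma 1 by at most one. For each pair of them, one feature says that their values are equal, and another says that their values have different vertices. For each address and label, three features say that the label is allowed at the vertex, the edge, or the face of its value. A feature is false if a value it mentions is undefined.

Given $H$, choose addresses $a_c$ by Lemma 1, using the empty address for the tag. Take the conjunction of the following features:

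1. for each corner $c$ and each move $\mu$ defined at $c$, the address $a_c$ followed by $\mu$ has the same value as $a_{\mu(c)}$;
2. if $c$ and $c'$ have different vertices, then so do the values of $a_c$ and $a_{c'}$;
3. the three labels at $c$ are allowed at the value of $a_c$.

By Lemma 1, every positive example satisfies this conjunction.

Conversely, suppose $G$ satisfies it, and let $\psi(c)$ be the value of $a_c$ in $G$. By (1) in the list, $\psi$ commutes with moves. The corners at one vertex of $H$ are connected by the rotation $\rho\circ\alpha$, so $\psi$ induces a map on vertices. This map is injective by the second group of features. Since $\psi$ commutes with $\rho$, it maps the boundary cycle of each face onto the boundary cycle of a face. A corner is determined by its directed edge, so the induced maps on edges and faces are injective too. The third group checks the labels. We have found a tagged occurrence, and Theorem 1 completes the proof. □

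## 4. OVERLAPPING SEGMENTATIONS

We now show that every shape can store $\Omega(\lambda)$ bits in a way that an example can read and compute with. The difficulty is that $\partial P$ may be irregular at all scales. We first locate $\Omega(\lambda)$ places where $P$ crosses an annulus. At each of them we make two segmentations of $P$ part ways.

### 4.1 Gates

A *crosscut* of $P$ is an arc in $P$ that meets $\partial P$ exactly in its two endpoints. We write $\|\cdot\|$ for the maximum norm.

**Definition 4.** *Let $p$ be a lattice point of $\partial P$ and let $r\ge2$ be an integer. A* gate *is the closed disc in $P$ between a crosscut on the square $\|z-p\|=r+\frac12$ and a crosscut on the square $\|z-p\|=3r+\frac12$. These two crosscuts are its* ends.

A gate may extend far outside the annulus between the two squares.

**Lemma 2.** *There is an absolute constant $c_1>0$ such that every shape has at least $c_1\lambda-1$ pairwise disjoint gates, all of whose ends separate $o$ from one point $x$.*

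**Proof.** We may assume $|P|>1$. Choose a pixel centre $x$ with $k_P(o,x)=\lambda-1$. Let $g$ map the strip $|\operatorname{Im}\zeta|<1$ conformally onto the interior of $P$, with $g(0)=o$ and $g(T)=x$ for a real $T>0$. We use two classical facts [18]. By Carathéodory's theorem, $g$ extends homeomorphically to the boundary. By Koebe's quarter theorem, $d(g(t))\ge|g'(t)|/4$ for real $t$. The latter gives $T\ge(\lambda-1)/4$.

For $0<t<T$, the crosscut $\beta_t=g(t+i[-1,1])$ separates $o$ from $x$. It meets a path from $o$ to $x$ on which $d\ge1/2$, so its diameter is at least $1/2$. It suffices to find a suitable gate inside $\bigcup_{t\in I}\beta_t$ for each closed interval $I\subset(0,T)$ of length $2400$.

Choose $t\in I$ for which the diameter $\sigma$ of $\beta_t$ is least. Let $p$ be a lattice point of $\partial P$ within distance $1/2$ of an endpoint of $\beta_t$, and put $r=\lceil\sigma\rceil+1$. Then $\beta_t$ lies in $\|z-p\|<r$, and $3r+\frac12\le16\sigma$.

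We claim that some $\beta_u$ with $u\in I$ lies entirely in $\|z-p\|>3r+\frac12$. Suppose not, and let $S$ be the square $\|z-p\|\le17\sigma$. Each $\beta_u$ then has length at least $\sigma$ inside $S$: either it is contained in $S$, or it runs from radius at most $16\sigma$ to radius $17\sigma$. By the Cauchy–Schwarz inequality,
$$\sigma^2\le2\int_{-1}^1|g'(u+iy)|^2\,\mathbf 1[g(u+iy)\in S]\,dy.$$
Integrating over $u\in I$ gives $2400\sigma^2\le2\operatorname{area}(S)=2312\sigma^2$, a contradiction.

Both squares of Definition 4 thus separate $\beta_t$ from $\beta_u$ in the plane. Each is transversal to $\partial P$. Neither is contained in $P$, because it surrounds $p$. So each meets $P$ in finitely many disjoint crosscuts. The regions into which disjoint crosscuts divide a disc form a tree, so a single one of these crosscuts separates $\beta_t$ from $\beta_u$ in $P$. The two crosscuts obtained in this way lie between $\beta_t$ and $\beta_u$ and bound the required gate. □

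**Lemma 3.** *For all shapes, $\log(1/\omega(P))=\Theta(\lambda(P))$.*

**Proof.** Let $h(z)$ be the harmonic measure of a unit boundary edge, seen from $z$. At the centre of the pixel containing this edge, $h\ge1/4$. Harnack's inequality $|\nabla\log h|\le2/d$ then gives $h(o)\ge e^{-2\lambda}/4$.

For the other direction, $\omega\le1/4$ handles bounded $\lambda$. For large $\lambda$, apply the preceding proof to $I=[T-2401,T-1]$. The arc of $\partial P$ between $g(t+i)$ and $g(u+i)$ that is the image of a subinterval of $I+i$ has length at least $2r$. It therefore contains a whole unit edge. The preimage of this edge has real part at least $T-2401$. By conformal invariance, its harmonic measure from $o$ is $O(e^{-\pi T/2})$. □

### 4.2 Forks

Let $\Theta_0$ be the triangulation of the plane that cuts each pixel into eight triangles by its diagonals and midlines. Every gate is a subcomplex of $\Theta_0$. For the moment, glued triangulations may have parallel edges.

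**Lemma 4.** *Let $Q$ be a gate with ends $\gamma$ and $\gamma'$, in either order. There are triangulations $Q^0,Q^1$ of $Q$ and a triangulated oriented disc $F$, called a* fork*, with these properties.*

1. *Each $Q^b$ refines $\Theta_0$, has $O(1)$ triangles per pixel, and adds no vertices on the ends.*
2. *$F$ is the union of two subcomplexes that are orientation-preserving copies of $Q^0$ and $Q^1$.*
3. *The two copies of $\gamma$ coincide pointwise. This arc, the* trunk*, and the two copies of $\gamma'$, the* branches*, are three disjoint arcs of $\partial F$.*

*The implied constant is absolute.*

**Proof.** Fix once and for all a piecewise linear Dehn twist $\tau_0$ of the annulus $2\le\|z\|\le3$. This is a homeomorphism of the plane that is the identity off the annulus and turns one side of it through a full circle relative to the other. Precisely, a continuous branch of $\arg\tau_0(z)-\arg z$ takes values on the two sides that differ by $2\pi$. Put
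$$\tau(z)=p+r\,\tau_0((z-p)/r).$$
The number of linear pieces of $\tau$ and the Lipschitz constants of $\tau$ and $\tau^{-1}$ do not depend on the gate.

*The triangulations.* In the annulus, overlay $\Theta_0$, its image under $\tau$, and the images of the triangles on which $\tau$ is linear. Triangulate each resulting convex cell from an interior point. Do the same with the triangles outside the annulus that have acquired new boundary vertices. Call the result $\Theta$.

By the Lipschitz bounds, both $\Theta$ and $\tau^{-1}(\Theta)$ refine $\Theta_0$ with $O(1)$ triangles per pixel. Neither adds vertices on the ends. Let $Q^0$ and $Q^1$ be their restrictions to $Q$. Then $A=Q$ and $B=\tau(Q)$ are subcomplexes of $\Theta$, isomorphic to $Q^0$ and $Q^1$.

*The overlap.* The discs $A$ and $B$ coincide near both ends, since $\tau$ is the identity there. Let $D$ be the closure of the component of $\operatorname{int}A\cap\operatorname{int}B$ that runs along $\gamma$. Every component of the intersection of two Jordan domains is a Jordan domain, by a theorem of Kerékjártó (see [6]). So $D$ is a closed disc. It is also a subcomplex of $\Theta$.

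We claim that $D$ misses $\gamma'$. The point $p$ is interior to neither $A$ nor $B$, so $\arg(z-p)$ has continuous branches on $A\setminus\{p\}$ and on $B\setminus\{p\}$. Choose them to agree on $\gamma$. They then agree on the connected set $D\setminus\{p\}$. On $\gamma'$ they differ by $\pm2\pi$, because of the twist. This proves the claim.

*The gluing.* Let $F$ be the disjoint union of $A$ and $B$ with the two copies of $D$ identified. The set $\partial D\cap\operatorname{int}A$ consists of finitely many open arcs. Each has two distinct endpoints, because $\partial D$ also contains $\gamma$. Their closures are crosscuts of $A$, and $A$ arises from $D$ by attaching one disc along each of them. The same holds for $B$.

The open arcs for $A$ lie in $\partial B$, while those for $B$ lie in $\operatorname{int}B$. So $F$ arises from $D$ by attaching discs along boundary arcs with disjoint interiors, and is itself a disc. Nothing is attached near $\gamma$, and the copies of $\gamma'$ miss $D$. This gives the third property. □

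### 4.3 Networks of Forks

Forks can be assembled into branching programs, provided the programs are almost planar.

**Definition 5.** *An* ordered program *of length $L$ and width $W$ has linearly ordered state sets $V_0,\dots,V_L$ of size at most $W$, with $|V_0|=1$, and a set of accepting states in $V_L$. Step $i$ is a set of transitions $(v,b,v')\in V_{i-1}\times\{0,1\}\times V_i$ such that:*

- *no two transitions have the same $(v,b)$, and no two have the same $(v',b)$;*
- *their lexicographic order by $(v',b)$ arises from their order by $(v,b)$ by exchanging some disjoint pairs of neighbours, where the members of each pair have different bits.*

*A word $w\in\{0,1\}^L$ is* admissible *if it labels a path from $V_0$ to $V_L$. It is* accepted *if this path ends in an accepting state.*

**Theorem 5.** *There are absolute constants $K_0$ and $c_0>0$ with the following property. For every shape $P$ and integer $1\le L\le c_0\lambda(P)-1$, there are unlabeled $K_0$-segmentations $H_w$ of $P$, one for each $w\in\{0,1\}^L$. For every ordered program $\Pi$ of length $L$ and width $W$, there is an example $G_\Pi$ with $O(W|P|)$ vertices such that, for all admissible $w$,*
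$$H_w\text{ occurs in }G_\Pi\iff\Pi\text{ accepts }w.$$
*This holds whether or not occurrences must respect the tags. The graph $G_\Pi$ is computable in polynomial time from $\Pi$ and $\operatorname{poly}(|P|)$ bits that depend only on $P$ and $L$.*

**Proof.** By Lemma 2, we can cut $P$ into consecutive discs
$$R_0,\ Q_1,\ R_1,\ \dots,\ Q_{6L},\ R_{6L},$$
where the $Q_j$ are disjoint gates and $o\in R_0$. For odd $j$, take a fork $F_j$ of $Q_j$ whose trunk is the end facing $o$, and call it a *split*. For even $j$, take the other end as the trunk and call $F_j$ a *merge*. Picture each fork with its orientation preserved and the side facing $o$ at the bottom. Name the two triangulations so that the left branch belongs to $Q_j^0$ and the right branch to $Q_j^1$.

*The patterns.* Triangulate each $R_j$ by $\Theta_0$. If $w_i=b$, use in the six gates $Q_{6i-5},\dots,Q_{6i}$ the triangulations with superscripts
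$$b,\quad b,\quad 1-b,\quad 1-b,\quad b,\quad b.\tag{3}$$
This gives a triangulation of $P$ with $O(1)$ triangles per pixel.

*The network.* Delete the unreachable states of $\Pi$. We draw a network of nodes and wires upwards, in $6L$ levels. Step $i$ occupies six levels, and each of its transitions is routed through them as follows.

- Level 1 has a split for each state of $V_{i-1}$, in order. A transition $(v,b,v')$ leaves the split of $v$ by branch $b$.
- Levels 2 and 3 consist of *junctions*. A junction is a merge wired trunk to trunk to a split. A transition with bit $b$ enters a junction by branch $b$ and leaves by branch $1-b$. A pair that must be exchanged and has bit 0 on the left shares a junction. Every other transition has its own.
- Levels 4 and 5 also consist of junctions. Here a transition enters by branch $1-b$ and leaves by branch $b$. A pair that must be exchanged and originally has bit 1 on the left shares a junction. Every other transition has its own.
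- Level 6 has a merge for each state of $V_i$, in order. A transition $(v,b,v')$ enters the merge of $v'$ by branch $b$. If $i<L$, the trunk of this merge is wired to the split of $v'$ in the next step.

The transitions leave level 1 sorted by $(v,b)$. Each shared junction exchanges its two transitions, so they reach level 6 sorted by $(v',b)$. Hence no wires cross. A transition with bit $b$ uses exactly the branches listed in (3).

*The example.* Replace each node on level $j$ of the whole network by a copy of $F_j$, and each wire from level $j$ to level $j+1$ by a copy of $R_j$. Attach one copy of $R_0$ below the first split. Attach a copy of $R_{6L}$ above the merge of each accepting state. All gluings identify two copies of the same end pointwise. Unused ends remain on the boundary.

These gluings respect orientations, and the ends of each piece have the same cyclic order as in the drawing. The resulting surface $Y$ is therefore homeomorphic to a thickening of the drawing. In particular, it is connected and embeds in the plane with its orientation. Each level has at most $2W$ nodes and wires, so $Y$ has $O(W|P|)$ triangles. Its vertex degrees are bounded by an absolute constant.

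Take the barycentric subdivision of $Y$ and of every pattern. This removes parallel edges and gives each boundary cycle of $Y$ at least four edges. The graph of $Y$ is now a simple plane graph in which all faces are bounded by cycles, so it is 2-connected. Its only triangular faces are the triangles of $Y$.

Finally, put the same *marker* into one triangle of $R_0$ in all these graphs. The marker is a subdivision of bounded size with adjacent interior vertices $u_1,u_2$, where $\deg u_1>\deg u_2$ and $\deg u_2$ exceeds all other degrees. Such a subdivision exists: repeatedly inserting a vertex into the triangle formed by a given vertex and its two newest neighbours raises that vertex's degree at will, while all other degrees stay bounded. Choose a corner at $o$ as the tag. This defines $H_w$ and $G_\Pi$, and each $H_w$ is a $K_0$-segmentation for an absolute $K_0$.

*Correctness.* Let $w$ be admissible, and let $H_w^-$ be $H_w$ without its last piece. By (3), the pieces along the path of $w$ contain a copy of $H_w^-$. If $w$ is accepted, the attached copy of $R_{6L}$ completes it to a tagged occurrence of $H_w$.

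Conversely, every occurrence of $H_w$ fixes $u_1$ and $u_2$, by their degrees. So it fixes a corner of $R_0$ and agrees on $H_w^-$ with the copy just described. An edge on the last end lies in two triangles of $H_w$. If $w$ is not accepted, its image lies on $\partial Y$, and hence in only one triangular face. This is impossible. □

## 5. LOWER BOUNDS FOR EVERY SHAPE

We first match Theorem 4 without any complexity assumption.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for every shape $P$ of sufficiently large depth $\lambda$. Any SQ learner for $\mathcal C_{K_0}(P)$ with tolerance at least $2^{-c\lambda}$ needs at least $2^{c\lambda}$ queries to reach error $1/4$. This holds even if the learner knows $P$ and the examples have $O(|P|^2)$ vertices.*

**Proof.** Put $L=\lfloor c_0\lambda\rfloor-1$. For $a\in\{0,1\}^L$, let $\Pi_a$ have states $V_i=\{0,\dots,i\}$ and transitions $(v,b,v+a_ib)$. It accepts in the odd states. If $a_i=0$, the two orders of Definition 5 agree. If $a_i=1$, they differ by exchanging the transitions that start with $(v,1)$ and $(v+1,0)$, for each $v$. So $\Pi_a$ is an ordered program of width $L+1$, and every word is admissible.

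By Theorem 5, the label of $G_{\Pi_a}$ under $H_w$ is $\sum_ia_iw_i\bmod2$. For uniform $a$, any two of the $2^L$ patterns agree with probability $1/2$. Apply Theorem 2. □

Parities can be learned by Gaussian elimination, so general algorithms call for a different program.

**Lemma 5.** *Let $N=2^\ell\ge2$, and index the bits of $x\in\{0,1\}^N$ by words of length $\ell$. For every $k$ there is an ordered program of length $2k\ell$ and width at most $2^kN$, depending only on $x$ and $k$, in which the word*
$$i_1\,\overline{i_1}\;i_2\,\overline{i_2}\cdots i_k\,\overline{i_k}$$
*leads to the state $x_{i_1}\cdots x_{i_k}$, for all indices $i_1,\dots,i_k$. Here $\overline{i}$ is the reversal of $i$.*

**Proof.** States are binary words in lexicographic order. Let $y$ be the word of values found so far. While reading an index $i$, the program appends each bit to its state. Together with the last bit it also appends $z=x_i$. These steps need no exchanges.

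While reading $\overline i$, it erases the index. A state $yubz$, where $b$ is the last remaining bit of the index, has the single transition $(yubz,\,b,\,yuz)$. For fixed $y$ and $u$, the pairs $(b,z)$ come in the order $00,01,10,11$ before the step and $00,10,01,11$ after it. This is an exchange of neighbours with different bits. □

A *$k$-junta* is a Boolean function that depends on at most $k$ of its variables. The best known distribution-free learners take time $N^{\Theta(k)}$ on $N$ variables; see [23] for the current state of this problem. We assume much less than the optimality of that bound.

**Assumption J.** *For every $c$ there is a $k$ such that, for all large $N$, no circuit of size $N^c$ PAC learns $k$-juntas on $N$ variables.*

**Theorem 7.** *Let $\mathcal P$ be any family of shapes, let $K\ge K_0$, and let $\mathcal C$ be the union of the classes $\mathcal C_K(P)$ for $P\in\mathcal P$. The following are equivalent:*

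1. *$\lambda(P)=O(\log(2|P|))$ on $\mathcal P$;*
2. *$\omega(P)\ge(2|P|)^{-O(1)}$ on $\mathcal P$;*
3. *$\mathcal C$ is efficiently SQ learnable.*

*Under Assumption J, they are also equivalent to:*

4. *$\mathcal C$ is efficiently PAC learnable.*

*Here efficient means polynomial in $|P|$, $n$, $|\Sigma|$, $1/\epsilon$ and $1/\delta$.*

**Proof.** Lemma 3 shows that the first two statements are equivalent. By Theorem 4, the first implies the last two. By Theorem 6, the third implies the first.

Suppose that the fourth statement holds and the first fails. Fix $k$. There are arbitrarily large $P\in\mathcal P$ with
$$c_0\lambda(P)-1\ge2k\log_2N+2^k,$$
where $N$ is the largest power of two not exceeding $|P|$.

Extend the program of Lemma 5 by one step for each $y\in\{0,1\}^k$. In that step, the state $y$ appends the bit that is read, and every other state stays unchanged under both bits. No exchanges are needed, and the width remains at most $2^kN$. Accept if the appended bit is 1.

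Encode a $k$-junta by the word of Lemma 5 for its relevant variables, followed by its truth table. The program for $x$ accepts this word iff the junta has value 1 on $x$. Theorem 5 thus turns labeled examples of the junta into labeled examples of one concept in $\mathcal C_{K_0}(P)$. They have $O(2^kN^2)$ vertices, which is at most $N^3$ for large $N$.

The learner for $\mathcal C$ now gives circuits of size $N^c$ that learn $k$-juntas for infinitely many $N$. The exponent $c$ does not depend on $k$. This contradicts Assumption J. □

The first statement is a finite analogue of the quasihyperbolic boundary condition of Gehring and Martio [10].

We next give a quantitative bound for all algorithms. Learning a decryption function breaks the cryptosystem [15], an argument applied to Regev's system [19] in [17]. We use the parameters of [23]. In dimension $\nu$, the modulus is $q=\nu^2$ and the secret is $s\in\mathbb Z_q^\nu$. Using the public key, a bit $\mu$ is encrypted as a pair $(u,v)\in\mathbb Z_q^\nu\times\mathbb Z_q$. With probability $1-o(1)$ over the keys, every encryption has $v-\langle u,s\rangle$ within $q/8$ of $\mu\lfloor q/2\rfloor$ modulo $q$. Exponential hardness of LWE against circuits implies the following.

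**Assumption L.** *There is a $\kappa>0$ such that, for all large $\nu$, no circuit of size $2^{\kappa\nu}$ recovers a uniform bit from its encryption and the public key with probability at least $2/3$.*

**Theorem 8.** *Under Assumption L, for every $c$ there is a $c'>0$ such that the following holds for every shape $P$ of sufficiently large depth $\lambda$. If $\mathcal C_{K_0}(P)$ is PAC learnable by circuits of size $t\,n^c$, where $t\ge|P|$, then*
$$\log t\ \ge\ \frac{c'\lambda}{\log\lambda\,\log\log\lambda}.$$

**Proof.** We use Vardi's representation of decryption by rounded tables [23]. Fix a small $\eta>0$. Divide the $\nu$ coordinates into $J=O_\eta(\log\nu)$ blocks of length at most $\eta\nu/\log_2q$. Given a ciphertext, list for each block $j$ and each possible secret block $a$ the first $\lceil\log_2(16J)\rceil$ binary digits of
$$(\langle u^{(j)},a\rangle\bmod q)/q.$$
Pad this list to a word $x$ whose length $N$ is a power of two. For large $\nu$ we have $N\le2^{2\eta\nu}$.

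The secret selects $k=J\lceil\log_2(16J)\rceil$ fixed positions of $x$. Their values determine $\langle u,s\rangle$ modulo $q$ up to an error of $q/16$. Together with $v$, they therefore determine $\mu$. Take the program of Lemma 5 for $x$, and choose its accepting states according to $v$. On a word that depends only on the secret, it computes $\mu$. Its length is $O_\eta(\nu\log\nu\log\log\nu)$ and its width is at most $2^{3\eta\nu}$.

Theorem 5 applies for some $\nu=\Theta_\eta(\lambda/(\log\lambda\log\log\lambda))$. Encrypt random bits, convert the ciphertexts into plane graphs, and run the learner. Its hypothesis decrypts a fresh ciphertext with probability at least $0.81-o(1)$. The whole attack has size $(t\,2^{\eta\nu})^{O_c(1)}$. For $\eta$ small enough in terms of $c$ and $\kappa$, Assumption L forces $\log t=\Omega_c(\nu)$. □

## 6. LEARNING WITHOUT TAGS

We return to the basic setting of [9], where an example is positive if the pattern occurs anywhere in it. The lower bounds of Section 5 remain valid, because Theorem 5 does not need tags. For shapes of small depth, the remaining difficulty is that of learning DNF.

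**Theorem 9.** *Let $K$ be a sufficiently large constant, and consider $\mathcal C_K(P)$ without tags.*

1. *Each concept is a DNF with at most $6n$ terms over an explicit list of $n|\Sigma|2^{O_K(\lambda)}$ features.*
2. *If $2qm\le\sqrt{|P|}$, then learning $m$-term DNF over $q$ variables reduces to learning this class from examples with $O(m|P|)$ vertices.*
3. *The class is PAC learnable in time*
$$\exp\Bigl(O_K\bigl(|P|^{2/3}\log^2n\,(\lambda+\log(n|\Sigma|))\bigr)\Bigr)\operatorname{poly}(1/\epsilon,\log(1/\delta)).$$

*In particular, segmentations of squares are efficiently PAC learnable without tags iff DNF is.*

**Proof.** For the first statement, evaluate the features of Theorem 4 once for each choice of a tag in the example. Pad with false values to obtain $6n$ choices. The concept is the disjunction of the resulting conjunctions.

For the second, we realize in plane graphs the link between DNF and multiple-instance learning found in [2]. Triangulate $P$ by $\Theta_0$ and add a marker as in Theorem 5. Assign a different boundary edge to each pair consisting of a term index and a literal. There are enough edges, since $\partial P$ has length at least $4\sqrt{|P|}$.

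For a set $S$ of such pairs, let $H_S$ have an ear on each edge of $S$. We take the marker degrees large enough to exceed all other degrees in these graphs. Each $H_S$ is a $K$-segmentation of $P$: bend each edge of $S$ into its triangle, and draw the ear in the space this frees.

Represent a DNF by the set $S$ of pairs $(j,\ell)$ such that term $j$ contains the literal $\ell$. Given an assignment, let $X_j$ contain all pairs except those $(j,\ell)$ for which $\ell$ is false. The formula is true iff $S\subseteq X_j$ for some $j$. Place $H_{X_1},\dots,H_{X_m}$ side by side and join consecutive copies by two disjoint paths of length two. This gives a 2-connected plane graph with no new triangular face. An occurrence of $H_S$ must lie in one copy, where the marker fixes its position. So $H_S$ occurs iff $S\subseteq X_j$ for some $j$.

For the third statement we use polynomial threshold functions, as in [16]. For each choice of tag and each address from Theorem 4, record whether the value is defined, the binary numbers of its corner and vertex, and its label sets. This takes $B=2^{O_K(\lambda)}\operatorname{poly}(n,|\Sigma|)$ bits.

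For a fixed tag, the conjunction of Theorem 4 amounts to $O_K(|P|)$ tests on $O(\log n)$ bits each, together with the condition that $O_K(|P|)$ recorded vertices are distinct. Grover search [12] checks the tests, and Ambainis' algorithm [1] checks distinctness, using $O_K(|P|^{2/3}\log n)$ quantum queries to the bits in total. Repeating $O(\log n)$ times reduces the error to $1/(18n)$. The acceptance probability of a quantum algorithm is a polynomial of degree at most twice its number of queries [3]. Here the degree is $D=O_K(|P|^{2/3}\log^2n)$.

The sum of these polynomials over all $6n$ choices of tag exceeds $2/3$ on positive examples and is at most $1/3$ on negative ones. The concept is therefore a halfspace over at most $(B+1)^D$ monomials, and a classical algorithm learns it by linear programming. □

For shapes of polylogarithmic depth, with $n$ and $|\Sigma|$ polynomial in $|P|$, the last bound is $2^{\tilde O(|P|^{2/3})}$.

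## 7. DISCUSSION

The sample size needed to learn a plane pattern is governed by its number of vertices [9]. We have shown that, with tags, the computational cost is governed by a conformal quantity. By Theorems 4 and 6 and Lemma 3, the statistical query cost for a shape $P$ is $\omega(P)^{-\Theta(1)}$. For general algorithms, the threshold for polynomial time is the same under Assumption J, and the exponent is the same up to logarithmic factors under Assumption L.

Two features of the model matter. First, the hard patterns of a shape are subdivisions of one pixel grid, and the learner does not see which edges belong to that grid. Examples that carry coordinates form a different problem. Second, the hard examples are arbitrary plane graphs, as in [9], and need not be segmentations of a rectangular image into faces of similar size. We do not know whether restricting the examples in this way moves the threshold. Shapes with holes, partially hidden objects and projections of three-dimensional scenes also remain open.

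## 8. REFERENCES

[1] A. Ambainis. Quantum walk algorithm for element distinctness. *SIAM Journal on Computing*, 37:210–239, 2007.

[2] P. Auer, P. Long, and A. Srinivasan. Approximating hyper-rectangles: Learning and pseudorandom sets. *Journal of Computer and System Sciences*, 57:376–388, 1998.

[3] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48:778–797, 2001.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[5] W. Cohen. The dual DFA learning problem: Hardness results for programming by demonstration and learning first-order representations. In *COLT*, 1996.

[6] A. Constantin and B. Kolev. The theorem of Kerékjártó on periodic homeomorphisms of the disc and the sphere. *L'Enseignement Mathématique*, 40:193–204, 1994.

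[7] G. Damiand, C. de la Higuera, J. Janodet, E. Samuel, and C. Solnon. A polynomial algorithm for submap isomorphism. In *Graph-Based Representations in Pattern Recognition*, LNCS 5534, pages 102–112, 2009.

[8] S. Džeroski, S. Muggleton, and S. Russell. PAC-learnability of determinate logic programs. In *COLT*, 1992.

[9] T. Fannes and J. Ramon. Learning from plane graphs. Katholieke Universiteit Leuven.

[10] F. Gehring and O. Martio. Lipschitz classes and quasiconformal mappings. *Annales Academiae Scientiarum Fennicae, Series A I*, 10:203–219, 1985.

[11] F. Gehring and B. Palka. Quasiconformally homogeneous domains. *Journal d'Analyse Mathématique*, 30:172–199, 1976.

[12] L. Grover. A fast quantum mechanical algorithm for database search. In *STOC*, 1996.

[13] D. Haussler. Learning conjunctive concepts in structural domains. *Machine Learning*, 4:7–40, 1989.

[14] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006, 1998.

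[15] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41:67–95, 1994.

[16] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68:303–318, 2004.

[17] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75:2–12, 2009.

[18] C. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.

[19] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.

[20] H. Shvaytser. Learnable and nonlearnable visual concepts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 12:459–466, 1990.

[21] B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. arXiv:2208.10255.

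[22] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.

[23] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
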